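# LEARNING THE HIDDEN SET LOCALLY IN FEW ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In local group testing, at most $k$ out of $n$ elements are hidden, and every other element has to identify them from the feedback on its own queries. A query returns the id of its hidden member if it has exactly one, and "null" otherwise. Non-adaptive local selectors for this task are known to have roughly cubic length in $k$ when $n\ge k^2$. We determine how far this cost drops when queries are asked in $r$ rounds and each element chooses its queries from its own history, with no coordinator. For all $r\ge2$ and $1\le k<n$, the optimal length of a deterministic protocol is
$$\min\{n,\;k^{1+2^{1-r}}\}$$
up to a factor polylogarithmic in $n$. For $n\ge k^2$, the exponents of $k$ for one, two, three and four rounds are therefore $3$, $3/2$, $5/4$ and $9/8$. Our protocols are constructed and decoded in polynomial time, and our lower bounds hold for arbitrary decoders. With beeping feedback, in contrast, the optimum stays at $\min\{n,k^2\}$, up to a logarithmic factor, for every $r\ge2$.

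Keywords: group testing, local testing, rounds of adaptivity, deterministic algorithms, selectors, dispersers, lower bounds.

## 1 INTRODUCTION

Group Testing (GT), which goes back to Dorfman (1943), asks for the recovery of an unknown set $K\subseteq[n]$, $|K|\le k$, from feedback on pooled queries. Usually one party sees all the feedback. The paper *Learning the Hidden Set Locally*, cited below as LHSL, studies a version without such a party. Feedback goes only to the members of a query, and each non-hidden element has to learn $K$. The feedback is the id of the unique hidden member of the query, or null if there is no unique one.

LHSL solves this task with *local selectors*, fixed query sequences in which every non-hidden element witnesses the selection of every hidden one. It constructs local selectors of length $k^3\,\mathrm{polylog}\,n$ and proves the lower bound $\Omega(\min\{k^3\log_k n,kn\})$ on their length.

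In this work we ask how much of the cubic cost remains when elements can act on what they have heard. For every number of rounds, we answer this question up to polylogarithmic factors. In particular, a second round reduces $k^3$ to $k^{3/2}$.

**Motivation for this work.**

*Few rounds vs. one round.* Non-adaptive queries are attractive because they can be executed in parallel. A protocol with two or three parallel rounds keeps much of this advantage.

*Autonomous vs. centralized adaptivity.* In classic GT, a central tester needs only two stages to reach $O(k\log n)$ queries (De Bonis et al., 2005). Such a tester sees all the feedback, which the local model is meant to prevent. We keep the decisions local too, and then every further round changes the exponent.

*Singleton vs. beeping feedback.* LHSL transfers its non-adaptive bounds from singleton feedback to beeping feedback. With two or more rounds, the two feedback functions turn out to be polynomially separated.

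**Paper overview.** Section 2 contains the model and the results. Section 3 gives the protocol and Section 4 the lower bounds. Section 5 treats status learning and beeping feedback. Related work is discussed in Section 6, and open problems in the Appendix.

## 2 MODEL, PROBLEM, CONTRIBUTION AND PRELIMINARIES

Let $[n]=\{0,\dots,n-1\}$ and $1\le k<n$. An adversary chooses the hidden set $K\subseteq[n]$ with $|K|\le k$. The feedback on a query $Q\subseteq[n]$ is $x$ if $Q\cap K=\{x\}$, and null otherwise.

**Local protocols.** An *$r$-round local protocol* has a fixed number $m_i$ of queries in round $i$. At the start of a round, each element decides which of these queries to join. The decision is a deterministic function of its id and of the feedback it received in earlier rounds. At the end of the round, the feedback on each query is given to its members. After round $r$, every $y\notin K$ must output $K$.

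The *length* of the protocol is $m=m_1+\dots+m_r$. We write $M_r(n,k)$ for the least possible length. Elements are not told whether they are hidden, so a one-round protocol is a fixed sequence of queries, as in LHSL.

**Our technical contribution.** For all $r\ge2$ we prove
$$\tfrac1{1000}\min\{n,\,k^{1+2^{1-r}}\}\;\le\;M_r(n,k)\;\le\;\min\{2n,\;k^{1+2^{1-r}}\,\mathrm{polylog}\,n\}.$$
The polylogarithmic factor does not depend on $r$ or $k$; see Theorems 3.3 and 4.3. Theorem 4.4 shows that $M_1(n,k)=\Omega(\min\{k^3,kn\})$ for arbitrary decoders, including those which infer a hidden element without witnessing its selection. Together with Section 5, this gives the following optimal lengths for $n\ge k^2$, up to polylogarithmic factors.

| Rounds | 1 | 2 | 3 | 4 | any $r\ge2$ |
|---|---|---|---|---|---|
| Singleton feedback | $k^3$ | $k^{3/2}$ | $k^{5/4}$ | $k^{9/8}$ | $k^{1+2^{1-r}}$ |
| Beeping feedback | $k^3$ (LHSL) | $k^2$ | $k^2$ | $k^2$ | $k^2$ |

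For $k^2\le n\le k^{O(1)}$, it follows that length $k\,\mathrm{polylog}\,k$ is attainable exactly when $r\ge\log\log k-\log\log\log k-O(1)$.

**A note on inefficiency of learning one's status first.** An element that knows it is not hidden can join every query without disturbing it. This suggests using $r-1$ rounds to tell all elements their status, and the last round to announce $K$. Proposition 5.1 shows that this needs $\Omega(\min\{n,k^{1+1/(2^{r-1}-1)}\})$ queries, which is quadratic in $k$ for $r=2$.

Our last round instead serves elements that still do not know their status. Some of them are hidden, and they disturb the queries they listen to.

**Preliminaries and notation.** Logarithms are binary, $\lambda=\lceil\log n\rceil$, and $\tilde O(\cdot)$ hides a fixed power of $\lambda$. Let $z_0,\dots,z_{\lambda-1}$ be the bits of $z\in[n]$. For a power of two $q\ge2$, define
$$f_z(X)=\sum_{t<\lambda}z_tX^t\in\mathbb F_q[X],\qquad \Lambda_{a,w}=\{z\in[n]:f_z(a)=w\}\quad(a,w\in\mathbb F_q).$$
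Polynomials of distinct elements agree at fewer than $\lambda$ points. Part (a) of the next lemma is the construction of Kautz & Singleton (1964). Part (b) is essentially the local selector of LHSL.

**Lemma 1.** *Let $q\ge2h\lambda$, $|P|\le h$ and $x\in P$.*

*(a) One of the $q^2$ sets $\Lambda_{a,w}$ meets $P$ exactly in $x$.*

*(b) For each $y\notin P$, one of the $q^3$ sets $\Lambda_{a,w}\cup\Lambda_{a,w'}$ contains $y$ and meets $P$ exactly in $x$.*

*Proof.* For (b), there are fewer than $2h\lambda$ points at which $f_x$ or $f_y$ agrees with some $f_z$, $z\in P\setminus\{x\}$. Take another point $a$, and put $w=f_x(a)$, $w'=f_y(a)$. For (a), omit $y$. $\square$

We also use the dispersers of Ta-Shma et al. (2007). For every constant $\delta>0$ and every $t\le\lambda$, they give a polynomial-time map $\{0,1\}^\lambda\times[d]\to\{0,1\}^j$, with $d=\mathrm{poly}(\lambda)$ and $j\ge t-3\log\lambda-O(1)$. The image of $X\times[d]$ contains at least a $1-\delta$ fraction of the range whenever $|X|\ge2^t$.

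**Lemma 2.** *There is a power of two $D=\tilde O(1)$, $D\ge\lambda$, with the following property. For every power of two $M$, one can construct in time $\mathrm{poly}(n,M)$ an indexed family $\mathcal G_M$ of $M$ subsets of $[n]$, called groups, such that:*

- *each element belongs to at most $D$ groups;*
- *any collection of at least $M/8$ groups covers all but at most $DM$ elements.*

*The only group of $\mathcal G_1$ is $[n]$.*

*Proof.* Let $M>1$. Take $\delta=1/16$ and $2^t=O(M\lambda^3)$ large enough to ensure $j\ge\log M$. Keeping only $\log M$ output bits preserves the disperser property. The group of an output string consists of the elements mapped to it by some seed. Choose $D\ge\max\{d,2^t/M,\lambda\}$, uniformly in $M$. If $t>\lambda$, then $DM\ge n$ and empty groups suffice. $\square$

The *scale* of a nonempty set $X\subseteq[n]$ is the least power of two $M\ge1$ with $|X|\le2DM$. At this scale:

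**(S1)** $X$ meets the union of any collection of at least $M/8$ groups of $\mathcal G_M$. Indeed, either $M=1$ or $|X|>DM$.

**(S2)** Fewer than $M/8$ groups contain more than $16D^2$ elements of $X$. Indeed, $X$ has at most $2D^2M$ memberships in groups.

## 3 MULTI-ROUND LOCAL PROTOCOLS

The protocol uses two procedures, both of nearly quadratic length. The first lets a hidden element verify that its group has few hidden members. The second lets those members describe their set to any listener. The description is spread over many senders, so a few disturbing elements cannot destroy it.

A procedure is *run on* a set $W$ whose members know that they belong to it. This means that its queries are intersected with $W$. We write $P=K\cap W$. The parameters $\ell$ and $s$ below are powers of two, bounded by a polynomial in $n$.

### 3.1 CERTIFYING THAT A SET IS SMALL

Procedure $\mathrm{Certify}(\ell)$ takes one round.

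1. Let $M=4D\ell$, and index the groups of $\mathcal G_M$ as $G_a$, $a\in\mathbb F_M$.
2. Ask the $M^2$ queries $Q_{a,w}=G_a\cup\Lambda_{a,w}$, for $a,w\in\mathbb F_M$.
3. An element $x$ *accepts* if it hears its own id in $Q_{a,f_x(a)}$ for at least $M/2$ values of $a$.

**Lemma 3.1.** *If $|P|\le\ell$, every element of $P$ accepts. If some $x$ accepts, then $x\in P$ and $|P|\le8D^2\ell$.*

*Proof.* An element $x\in P$ fails at $a$ only if another $z\in P$ satisfies $z\in G_a$ or $f_z(a)=f_x(a)$. Each $z$ causes at most $D+\lambda\le2D$ failures. If $|P|\le\ell$, there are at most $M/2$ failures.

If $x$ accepts, it has heard its own id, so $x\in P$. Moreover, $P\setminus\{x\}$ avoids $M/2$ groups. Lemma 2 gives $|P|\le DM+1\le8D^2\ell$. $\square$

### 3.2 REPORTING A SMALL SET

Procedure $\mathrm{Report}(s)$ has two phases. The collection phase is run on $W$ in some round before the last. The delivery phase takes place in the last round and involves the whole universe.

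Call an element *unaware* if it has not heard its own id before the last round. Every non-hidden element is unaware.

1. Let $q=32D^2s$, and call the points $a\in\mathbb F_q$ *stations*. For each power of two $M\le q$, distribute the stations evenly among the groups of $\mathcal G_M$. Let $G_M(a)$ be the group that receives $a$.

2. Let $\mathcal S$ be a family from Lemma 1(a) for $h=16D^2$, of size $\tilde O(1)$. The *seats* of station $a$ are the sets $R=G_{M'}(a)\cap S$, where $M'\le q$ is a power of two and $S\in\mathcal S$. An element $v$ *holds* the seat $R$ if $R\cap P=\{v\}$. A *probe* is a triple $(a,R,M)$, consisting of a station, one of its seats and a power of two $M\le q$.

3. *Collection.* For each probe $(a,R,M)$, ask the query $R$. For each triple $(w,t,\beta)\in\mathbb F_q\times[\lambda]\times\{0,1\}$, also ask
$$R\cup\{z\in G_M(a):f_z(a)=w,\ z_t=\beta\}.$$
If the seat has a holder $v$, the first query tells $v$ so. The triples on which $v$ hears null form its *record* $\rho(P)$, where
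$$\rho(X)=\{(f_z(a),t,z_t):z\in (X\cap G_M(a))\setminus\{v\},\ t\in[\lambda]\}.$$

4. Identify the triples with distinct elements of a prime field $\mathbb F_p$, where $2\lambda q<p\le4\lambda q$. Let $L=16D^2\lambda$. The holder's *message* consists of $|\rho(P)|$ and the power sums $\sum_{e\in\rho(P)}e^j$ for $1\le j\le L$. It has a fixed length of $b=\tilde O(1)$ bits.

5. *Delivery.* For each probe $(a,R,M)$ and each $w\in\mathbb F_q$, reserve a *frame* of $b+1$ queries, numbered $0,\dots,b$. In every frame of the probe, the holder joins query $0$, and joins query $j\ge1$ exactly when bit $j$ of its message is 1. Every unaware $z\in[n]$ joins all queries of the frame $w=f_z(a)$.

There are $\tilde O(q)$ probes, and each uses $\tilde O(q)$ queries. Both phases thus have length $\tilde O(s^2)$.

**Lemma 3.2.** *Suppose that $y\notin K$ knows a set $J\subseteq K$, $|J|\le s$, containing all unaware hidden elements. Then $y$ can compute in polynomial time a set $\widehat P\subseteq P$. If $|P|\le s$, then $\widehat P=P$.*

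*Proof.* Call a station $a$ *open* if $f_y(a)\ne f_z(a)$ for all $z\in J$. Element $y$ knows which stations are open, and at most $s\lambda\le q/8$ are not. At an open station, the only hidden element that can join $y$'s frame of a probe is the holder. So $y$ learns whether there is a holder and, if there is, its id and its message.

*The decoder.* Start with $\widehat P$ equal to the set of holders at open stations. We maintain $\widehat P\subseteq P$, and hence $\rho(\widehat P)\subseteq\rho(P)$ for every probe with a holder.

For each message from an open station, $y$ obtains by subtraction the size and the first $L$ power sums of $\rho(P)\setminus\rho(\widehat P)$. This size is less than $p$. If it is at most $L$, Newton's identities give the monic polynomial whose roots are the members of this set. Then $y$ recovers $\rho(P)$ by testing all field elements.

In a recovered record, consider the triples with a given first coordinate $w$. There are exactly $\lambda$ of them if and only if exactly one element contributes to them. In that case they spell its id, and $y$ adds it to $\widehat P$. This preserves $\widehat P\subseteq P$, whatever the size of $P$. The decoder repeats these steps until $\widehat P$ stops growing.

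*Many stations are useful.* Assume now that $1\le|P|\le s$; the case $P=\emptyset$ is immediate. Let $M'$ be the scale of $P$. By (S1) and (S2), at least $3/4$ of the groups of $\mathcal G_{M'}$ contain between 1 and $16D^2$ elements of $P$. By Lemma 1(a), each station of such a group has a seat with a holder. Call a station *useful* if it is open and has a holder. At least $5/8$ of all stations are useful.

*The decoder does not stop early.* Suppose that $\Delta=P\setminus\widehat P$ is nonempty, and let $M$ be its scale. Call a group of $\mathcal G_M$ *good* if

(i) at least a quarter of its $q/M$ stations are useful;

(ii) it contains at most $8Ds/M$ elements of $P$;

(iii) it contains at most $16D^2$ elements of $\Delta$.

Since $5/8$ of the stations are useful, at least half of the groups satisfy (i). Fewer than $M/8$ violate (ii), because $P$ has at most $Ds$ memberships. Fewer than $M/8$ violate (iii), by (S2). Thus at least $M/4$ groups are good, and by (S1) one of them, say $G$, contains an element $x\in\Delta$.

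The polynomial $f_x$ agrees with that of some other member of $P\cap G$ at fewer than $8Ds\lambda/M\le q/(4M)$ points. By (i), some useful station $a$ of $G$ is not among these points. Let $R$ be a seat of $a$ with a holder. The holder is in $\widehat P$, so it is not $x$.

For the probe $(a,R,M)$, condition (iii) gives $|\rho(P)\setminus\rho(\widehat P)|\le L$. Hence $y$ recovers the record. Only $x$ contributes to its triples with first coordinate $f_x(a)$, so $x$ is added to $\widehat P$. $\square$

### 3.3 THE PROTOCOL

Let $r\ge2$. We may assume $r\le\lambda+1$, since $k^{2^{-\lambda}}\le2$ and further rounds can be left empty.

1. Let $u$ be the least power of two with $u\ge\max\{D,k^{2^{1-r}}\}$. Let $k_0$ be the least power of two with $k_0\ge\max\{k,u^2\}$. For $1\le i<r$, put
$$k_i=\max\{u,\;k_0/u^{2^i-1}\},\qquad g_i=k_i/D,\qquad \ell_i=2D^2\max\{u,\;k_{i-1}/k_i\}.$$
Initially all elements are *active*.

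2. In round $i<r$, for every group $G\in\mathcal G_{g_i}$, run $\mathrm{Certify}(\ell_i)$ and the collection phase of $\mathrm{Report}(8D^2\ell_i)$ on the active elements of $G$. An element that accepts in some group becomes inactive at the end of the round.

3. In round $r$, run the $\tilde O(u^3)$ queries of Lemma 1(b), for $h=u$, on the active elements. In the same round, execute the delivery phases of all instances of Report. Holders take part in delivery whether or not they are active.

Different procedures use separate queries.

**Theorem 3.3.** *For all $r\ge2$ and $1\le k<n$, there is an $r$-round local protocol of length at most $\min\{2n,\tilde O(k^{1+2^{1-r}})\}$. It can be constructed, executed and decoded in deterministic time polynomial in $n$.*

*Proof.* For the bound $2n$, first ask all singletons, which tells each element its status. Then ask them again, with all non-hidden elements joining every query.

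Now consider the protocol above. Let $P_i$ be the set of hidden elements active after round $i$, with $P_0=K$. We show by induction that $|P_i|\le k_i$. The number of groups of $\mathcal G_{g_i}$ containing more than $\ell_i$ elements of $P_{i-1}$ is at most $Dk_{i-1}/\ell_i\le g_i/2$. In all other groups, every active hidden element accepts, by Lemma 3.1. By Lemma 2, these groups cover all but at most $Dg_i=k_i$ elements. This completes the induction.

The number $u^{2^{r-1}}$ is a power of two and is at least $\max\{k,u^2\}$. Hence $k_0\le u^{2^{r-1}}$ and $k_{r-1}=u$.

An element $y\notin K$ never hears its own id, so it stays active. By Lemma 1(b), it learns $J=P_{r-1}$ in round $r$. The set $J$ contains all unaware hidden elements, and $|J|\le u\le8D^2\ell_i$ for all $i$. So $y$ can apply Lemma 3.2 to every instance of Report. It outputs the union of $J$ and all the sets obtained.

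The output is contained in $K$. Conversely, each $x\in K\setminus J$ accepted in some round $i$ and some group $G$. Lemma 3.1 gives $|P_{i-1}\cap G|\le8D^2\ell_i$. Therefore $y$ recovers all of $P_{i-1}\cap G$, including $x$.

It remains to count queries. For $i\ge1$, the definitions give $k_i\le k_0/u$ and $k_{i-1}^2/k_i\le k_0u$. The procedures started in round $i$, including their delivery phases, have total length $\tilde O(g_i\ell_i^2)$, and
$$g_i\ell_i^2=4D^3\max\{u^2k_i,\;k_{i-1}^2/k_i\}\le4D^3k_0u.$$
Also $u^3\le k_0u$. Since $r\ge2$, we have $u^2=\tilde O(k)$, and so $k_0u=\tilde O(k^{1+2^{1-r}})$. Summing over at most $\lambda+1$ rounds gives the length. The running time follows from Lemmas 2 and 3.2. $\square$

## 4 LOWER BOUNDS

An element that has heard only null has a predetermined behavior. Its *default queries* in round $i$ are those it joins after such a history. Our adversary uses many hidden elements to keep a smaller set uninformed during round 1. That set keeps a still smaller one uninformed during round 2, and so on.

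The required sets come from the greedy covering algorithm (cf. Lovász, 1975). We say that a set of elements *hits* a query if one of them joins it.

**Lemma 4.1.** *Fix $t$ queries and a set $V\subseteq[n]$. There is an ordered set $B\subseteq V$, $|B|\le t$, that hits every query hit by $V$ and has the following property. For every integer $N\ge1$ and every $z\in V$, the set $B[N]$ of the first $\min\{N,|B|\}$ elements hits all but at most $t/N$ queries of $z$.*

*Proof.* Repeatedly choose an element of $V$ that hits the most new queries, as long as this number is positive. If $B[N]$ misses $c>0$ queries of $z$, then each of the first $N$ choices gained at least $c$ queries. Thus $Nc\le t$. $\square$

We call $B$ a *layer* of $V$.

**Lemma 4.2.** *Consider a protocol of length $m\ge1$ and its first $j$ rounds. There is a set $U\subseteq[n]$, with $|U|\ge n-2(m_1+\dots+m_j)$, such that every nonempty $A\subseteq U$ with $|A|\le3m$ has a superset $A^*$ with these properties:*

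*(a) $|A^*|\le81m\,\big(|A|/(81m)\big)^{2^{-j}}$.*

*(b) Whenever $K\supseteq A^*\setminus A$, all members of $A$ hear only null in rounds $1,\dots,j$.*

*Proof.* Start with the whole universe. For $i=1,\dots,j$, remove a layer $B_i$ of the remaining elements with respect to the default queries of round $i$. Then remove a second layer $B_i'$ in the same way. Let $U$ be what remains at the end.

Put $A_j=A$, and define $A_{j-1},\dots,A_0$ backwards. The set $A_i$ will consist of elements of $U$ and of layers of rounds later than $i$. Its members were therefore present when $B_i$ and $B_i'$ were chosen.

Let $N=\lceil\sqrt{|A_i|m}\,\rceil$. The set $B_i[N]$ misses at most $|A_i|m/N$ of the round-$i$ default queries of members of $A_i$. For each missed query, add an element of $B_i$ that hits it. This gives a set $C_i\subseteq B_i$ hitting all these queries, with $|C_i|\le2\sqrt{|A_i|m}+1$. Obtain $C_i'\subseteq B_i'$ likewise, and put
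$$A_{i-1}=A_i\cup C_i\cup C_i'.$$
Since $1\le|A_i|\le|A|+2m\le5m$, we have
$$|A_{i-1}|\le|A_i|+4\sqrt{|A_i|m}+2\le9\sqrt{|A_i|m}.$$
Equivalently, $|A_{i-1}|/(81m)\le\sqrt{|A_i|/(81m)}$. Iterating proves (a) for $A^*=A_0$.

For (b), we show by induction that the members of $A_i$ hear only null in rounds $1,\dots,i$. By the induction hypothesis, all members of $A_{i-1}$ join their default queries in round $i$. The sets $C_i$ and $C_i'$ are disjoint subsets of $A_{i-1}\setminus A$, so their members are hidden. Each round-$i$ query of a member of $A_i$ thus contains two hidden elements. It returns null, whatever the other elements do. $\square$

**Theorem 4.3.** *For all $r\ge2$ and $1\le k<n$,*
$$M_r(n,k)\ge\tfrac1{1000}\min\{n,\;k^{1+2^{1-r}}\}.$$

*Proof.* Consider a correct protocol of length $m$. Put
$$\varepsilon=2^{1-r}\le\tfrac12,\qquad\theta=\min\{k,n^{1/(1+\varepsilon)}\},\qquad\kappa=\lfloor\theta/2\rfloor.$$
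We have to show $m\ge\theta^{1+\varepsilon}/1000$. If $\theta<2$, this follows from $m\ge1$. Otherwise $\kappa\ge\theta/4$, so it suffices to prove $m>\kappa^{1+\varepsilon}/120$. Assume the contrary. In particular, $2m<n$.

We first record a count. Outside any set of at most $\kappa$ elements, the number of $\kappa$-element sets is at least
$$\binom{n-\kappa}{\kappa}\ge\Big(\frac n{2\kappa}\Big)^{\kappa}\ge n^{2\varepsilon\kappa/3}.\tag{1}$$
For a fixed $y\notin K$, each query has at most $n$ possible feedback values, so $y$ has at most $n^m$ possible histories. Thus (1) gives $m\ge2\varepsilon\kappa/3$.

Take $U$ from Lemma 4.2 with $j=r-1$. Remove from $U$ two successive layers $B,B'$ for the default queries of round $r$. Since $2m<n$, some element $y$ remains. Put
$$N=\Big\lceil\frac{4m}{\varepsilon\kappa}\Big\rceil,\qquad A=\{y\}\cup B[N]\cup B'[N].$$
Then $|A|\le2m_r+1\le3m$. Using $m\ge2\varepsilon\kappa/3$, we also get $|A|\le2N+1\le13m/(\varepsilon\kappa)$. Since $\varepsilon^{-\varepsilon}\le e^{1/e}$, Lemma 4.2(a) gives
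$$|A^*|\le81m(\varepsilon\kappa)^{-\varepsilon}\le120m\kappa^{-\varepsilon}\le\kappa.$$

Consider the hidden sets $K=(A^*\setminus\{y\})\cup Z$, where $Z$ is any $\kappa$-element set disjoint from $A^*$. They have size at most $2\kappa\le k$. For each of them, the members of $A$ hear only null in the first $r-1$ rounds, and so join their default queries in round $r$.

By Lemma 4.1, all but at most $2m/N\le\varepsilon\kappa/2$ of the last-round queries of $y$ are hit by both $B[N]$ and $B'[N]$. These return null. The exceptional queries do not depend on $Z$, so $y$ has at most $n^{\varepsilon\kappa/2}$ histories on this family of hidden sets. By (1), two of the sets give it the same history, a contradiction. $\square$

The lower bound of LHSL concerns local selectors. The same layers show that one round has cubic cost for every decoder.

**Theorem 4.4.** *For $1\le k<n$, we have $M_1(n,k)=\Omega(\min\{k^3,kn\})$.*

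*Proof.* We may assume $k\ge8$. Put $N=\lfloor k/8\rfloor\ge k/16$, and suppose that $m\le\min\{k^3,kn\}/4096$.

Let $A_1=B[N]$ for a layer $B$ of $[n]$, and let $A_2=B'[N]$ for a layer $B'$ of $[n]\setminus A_1$. Choose $y\notin A_1\cup A_2$. Let $T$ be the set of queries of $y$ missed by $A_1$ or by $A_2$. Then
$$|T|\le2m/N\le\min\{k^2,n\}/128.$$
From the elements outside $A_1\cup A_2\cup\{y\}$, remove two successive layers with respect to $T$. Since $2N+1+2|T|<n$, some element $x$ remains. Each of these two layers has a subset of size at most $N+|T|/N$ hitting all queries of $x$ in $T$.

Let $K$ be the union of these two subsets with $A_1$ and $A_2$. Then $x,y\notin K$ and $|K|\le4N+2|T|/N\le3k/4$. Every query containing both $x$ and $y$ has two members in $K$. So $y$ cannot distinguish $K$ from $K\cup\{x\}$, although both have size at most $k$. $\square$

## 5 EXTENSIONS

### 5.1 LEARNING ONE'S OWN STATUS

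The next bound justifies the note in Section 2.

**Proposition 5.1.** *Suppose that, for every hidden set of size at most $k$, a $j$-round protocol lets each element decide whether it is hidden. Then its length is at least $\min\{n/2,\;k^{1+1/(2^j-1)}/81\}$.*

*Proof.* If the length $m$ is less than $n/2$, apply Lemma 4.2 with $A=\{y\}$ for some $y\in U$. Element $y$ hears only null both for $K=A^*$ and for $K=A^*\setminus\{y\}$. Hence $k<|A^*|\le(81m)^{1-2^{-j}}$. $\square$

### 5.2 BEEPING FEEDBACK

Under beeping feedback, a query returns 1 if it contains a hidden element and 0 otherwise. Let $S(n,k)$ be the least length of a *strong selector*: a family in which every member of every set of size at most $k$ is isolated from the rest of that set. For $k\ge3$, this length is $\Omega(\min\{n,k^2\log_kn\})$ (Clementi et al., 2001) and $O(\min\{n,k^2\log n\})$ (Porat & Rothschild, 2011).

**Proposition 5.2.** *Under beeping feedback, for every $r\ge2$ and $1\le k<n$, the least length of an $r$-round local protocol lies between $S(n,k)$ and $2S(n,k+1)$.*

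*Proof.* Let $T(z)$ be the set of queries, over all rounds, that $z$ joins when it hears only 1's. A hidden element $z$ always joins exactly $T(z)$.

Suppose that $T(y)\subseteq\bigcup_{z\in K}T(z)$ for some $y\notin K$ with $|K|\le k-1$. Choose $x\notin K\cup\{y\}$. By induction on the rounds, $y$ hears only 1's under both $K$ and $K\cup\{x\}$, which contradicts correctness. So the sets $T(z)$ define a strong selector, and the length is at least $S(n,k)$.

For the upper bound, ask a strong selector with parameter $k+1$. The elements that hear a 0 are exactly the non-hidden ones. Ask the selector again, with these elements joining every query. Each of them now knows the entire feedback vector of the selector. The hidden elements are those that belong to none of its queries with feedback 0. $\square$

## 6 RELATED WORK

Local selectors appeared as witnessed strong selectors in Jurdzinski et al. (2018). They are the incidence structures of $(2,k-1)$-cover-free families. Lower bounds for such families were given by Stinson et al. (2000) and Abdi & Bshouty (2016), and deterministic constructions by Bshouty (2015). Like LHSL, these works concern fixed query sequences.

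Gerbner & Vizer (2017a;b) studied GT in which elements see the answers to their own queries, with binary feedback and a central questioner. Komlós & Greenberg (1985) showed that $O(k+k\log(n/k))$ queries select all hidden elements if each one can withdraw immediately after its selection, which allows a round per query. We are not aware of an earlier trade-off between rounds and queries for local learning.

Several ingredients of our protocol are known:

- The doubly exponential decrease of the active set follows the pattern of parallel maximum finding (Valiant, 1975).
- Dispersers were combined with strong selectors by Indyk (2002) and Chlebus & Kowalski (2005).
- Detecting other participants through the loss of one known id is the idea of the Echo procedure of Kowalski & Pelc (2003).
- Reading an isolated id from bit tests is standard; see Cormode & Muthukrishnan (2005).
- Algebraic recovery of a small set difference comes from set reconciliation (Minsky et al., 2003; Eppstein & Goodrich, 2011).

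The new steps are the certification and distributed reporting of Lemmas 3.1 and 3.2, and the layered adversary of Section 4.

## A DISCUSSION AND FUTURE DIRECTIONS

Three questions remain open. First, the polylogarithmic factor in Theorem 3.3 is large, and we do not know the exact dependence of $M_r(n,k)$ on $\log n$.

Second, our listeners infer some hidden elements from the messages of others. If every selection has to be witnessed directly, Theorem 4.3 still applies, but it may no longer be tight.

Third, our results concern a single cluster. It would be interesting to find the corresponding trade-off when queries must also avoid interfering clusters, as for the local avoiding selectors of LHSL.
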